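# A CLASSIFICATION OF THE REAL MATRICES WITH A UNIVERSAL ℓ₁-WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive weight is called universal for a real matrix $A$ if, for every right-hand side $b$, the weighted $\ell_1$-problem has a sparsest solution of $Ax=b$ among its minimizers. Neither the minimizer nor the sparsest solution is required to be unique. All matrices with a universal weight are determined in this paper. Apart from zero and parallel columns, and up to row operations and the scaling and order of the columns, they are the direct sums of explicit blocks. From rank five on, the only irreducible blocks are the root systems of types A and B and the books, whose columns lie in independent planes through a common line. Rank four adds two blocks, both coming from the four-dimensional cube, and rank three adds four families. The existence of a universal weight for a rational matrix can therefore be decided in polynomial time, although selecting a sparsest minimizer can remain NP-hard.

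## 1. Introduction

Sparse representations are used throughout signal processing and statistics (see, e.g., [2, 4]). The underlying problem is

$$\min\{\|x\|_0: Ax=b\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $\|x\|_0$ is the number of nonzero entries of $x$. Since (1.1) is NP-hard [10], it is commonly replaced [3, 4] by

$$\min\{\|Wx\|_1: Ax=b\},\qquad W=\operatorname{diag}(w).\tag{1.2}$$

The standard guarantees for this replacement rest on the restricted isometry property [2], the null space property [5], or neighborliness [6]. They conclude that every $k$-sparse vector is the unique minimizer for its right-hand side. They therefore require $k\le m/2$ when $n>m$, and they exclude multiple sparsest solutions.

Zhao [17] characterized, for a single $b$, when one of several sparsest solutions is the unique $\ell_1$-minimizer. Zhao and Kočvara [18] showed that every sparsest solution is the unique solution of (1.2) for some weight. They introduced the cone of all such optimal weights, written $\Omega^*(b)$ here, and an algorithm that searches for it in dual space (see also [15]). This cone is a union over all sparsest solutions, so the barrier $k\le m/2$ does not apply to it. It is then natural to ask whether the weight has to depend on $b$ at all:

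*For which matrices do the closures of the cones $\Omega^*(b)$, $b\in\mathbb R^m$, have a positive vector in common?*

This is the counterpart for sparsity of the question that Hoffman and Kruskal [9] answered for integrality: when is a linear relaxation exact for all right-hand sides? The closest results known to us restrict $b$. Elvetun and Nielsen [7] compute from $A$ a weight that recovers all 1-sparse vectors. Sou, Sandberg, and Johansson [12] prove exactness without uniqueness for a class of totally unimodular problems with special right-hand sides. On the geometric side, Herrmann and Joswig [8] classify the totally splittable polytopes, in which no hyperplane spanned by vertices cuts an edge. Our analysis begins with a similar observation about edges, but both the condition and the resulting list are different.

In this paper, we answer the question completely for real matrices (Theorem 3.2). The proof shows that the edges at one vertex of the polytope associated with (1.2) nearly determine the whole matrix. One consequence is a polynomial-time test for rational matrices. In contrast, computing the null space constant is NP-hard [13].

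In section 2, we restate the question geometrically. Section 3 gives the list of matrices and their weights. The list is shown to be complete in section 4 for rank at least four, and in section 5 for rank three.

*Notation.* We assume that $A$ has no zero column and no two parallel columns. This loses nothing, because only a cheapest member of each parallel class is needed in (1.2). An *atom* is a nonzero multiple of a column, a *flat* is a subspace spanned by columns, and a *plane* is a two-dimensional subspace. A *circuit* is a minimal dependent set. The unit vectors are denoted by $e_i$.

Two matrices are *equivalent* if they differ by an invertible row transformation and by permuting and rescaling columns. A matrix is *irreducible* if its columns do not lie in the union of two complementary proper subspaces. Every matrix is equivalent to a direct sum of irreducible *blocks*. Any two columns of a block lie in a common circuit, and some flat of codimension one misses both [11, Chapter 4].

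## 2. Universal weights and flats

**Definition 2.1.** A weight $w>0$ is *universal* for $A$ if, for every $b\in\mathbb R^m$, some optimal solution of (1.2) is an optimal solution of (1.1).

This says exactly that $w$ lies in the closure of every $\Omega^*(b)$. Indeed, a sparsest solution uses independent columns, so if it is optimal for $w$, any increase of all weights off its support makes it uniquely optimal. The converse follows by taking limits, since there are finitely many sparsest solutions.

Let $\|b\|$ be the optimal value of (1.2). This is a norm with unit ball $P=\operatorname{conv}V$, where $V=\{\pm a_i/w_i\}$ and the $a_i$ are the columns of $A$. We call the points of $V$ *marked*.

**Lemma 2.2.** *Problem (1.2) has a sparsest solution among its minimizers for every $b$ with a $k$-sparse solution if and only if*

$$P\cap F=\operatorname{conv}(V\cap F)\tag{2.1}$$

*for every flat $F$ of dimension at most $k$. In particular, $w$ is universal if and only if (2.1) holds for all flats.*

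*Proof.* Let $\dim F\le k$, and take $b\in F$ outside every flat that does not contain $F$. Such vectors are dense in $F$. The columns used by a sparsest solution for $b$ span exactly $F$. If one such solution is optimal, then $b\in\|b\|\operatorname{conv}(V\cap F)$, and (2.1) follows by continuity.

Conversely, let $F$ be spanned by the columns of a sparsest solution. By (2.1), restricting (1.2) to the columns in $F$ does not change its value. A basic optimal solution of the restricted problem has at most $\dim F$ nonzero entries. □

**Corollary 2.3.** *Let $w$ be universal.*

(i) *The marked points are the atoms of norm one. The intersection of a flat with a face of $P$ has marked vertices.*

(ii) *If every column in a flat $F_1\oplus\dots\oplus F_s$ lies in some $F_i$, then $\|\sum b_i\|=\sum\|b_i\|$ for all $b_i\in F_i$.*

(iii) *The columns in a flat admit a universal weight. So do the images of the columns modulo a flat.*

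*Proof.* Parts (i), (ii), and the first half of (iii) are immediate from (2.1). The flats modulo $G$ are the spaces $F/G$, where $F\supseteq G$ is a flat. The image of $P$ meets $F/G$ in the image of $P\cap F$, which gives (2.1) in the quotient. □

## 3. The matrices with a universal weight

Let $\varepsilon_1,\dots,\varepsilon_4$ be the vectors in $\{\pm1\}^3$ whose entries have product one. Their sum is zero. The letters $X$ and $X_i$ denote finite subsets of $[-1,1]$ that contain $\pm1$.

**Definition 3.1.** The class $\mathcal U$ consists of the matrices with the following columns.

(a) *Books:* $e_i+\alpha e_m$ for $1\le i<m$ and $\alpha\in X_i$, with or without the *spine* $e_m$.

(b) *Root systems:* $\mathsf A_m=\{e_i,\ e_i-e_j\}$ and $\mathsf B_m=\{e_i,\ e_i\pm e_j\}$ in $\mathbb R^m$.

(c) For $m=4$: the eight vectors $(1,\pm1,\pm1,\pm1)$, with or without $e_1$.

In the remaining cases $m=3$.

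(d) The six vectors $e_i\pm e_j$, together with one or two of the $e_i$.

(e) The vectors $(\alpha,1,\pm1)$ for $\alpha\in X$, together with $e_3$. If $0\in X=-X$, then $e_2$ may be added.

(f) The four vectors $\varepsilon_i$, together with $\lambda_i\varepsilon_i-\lambda_j\varepsilon_j$ for $i<j\le s$, where $\lambda>0$ and $s\in\{3,4\}$. If $s=4$, then $\varepsilon_i+\varepsilon_j$ may be added whenever $\lambda_i=\lambda_j$ and the other two entries of $\lambda$ are equal.

(g) The nine vectors $(1,\alpha,1)$, $(a\alpha,\alpha,1)$, $(1,\alpha,-a\alpha)$ for $\alpha\in\{0,\pm1\}$, where $|a|<1$. If $a=0$, then $e_2$ may be added.

Every matrix of rank at most two is equivalent to a book. An irreducible matrix of higher rank is equivalent to a book with spine $t$ exactly when the distinct lines spanned by its columns modulo $t$ are independent. The first matrix in (c) is equivalent to $(I,H)$, where $H$ is a Hadamard matrix of order four. Both matrices in (c) have a circuit of size five, which no book has, and they have fewer columns than $\mathsf A_4$.

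**Theorem 3.2.** *A real matrix of full row rank, without zero or parallel columns, admits a universal weight if and only if each of its blocks is equivalent to a member of $\mathcal U$.*

Both objectives add over direct sums, so it suffices to treat one block. We begin with the three-dimensional cube.

**Lemma 3.3.** *With $w_i=\|a_i\|_\infty$, the matrices (e) and (f) satisfy (2.1). Conversely, suppose that (2.1) holds, that $P=[-1,1]^3$, and that each marked point lies on an edge or is a facet center. Then $A$ is equivalent to (a), (e), or (f).*

*Proof.* The edges of the cube are $[\varepsilon_i,-\varepsilon_j]$, $i\ne j$. Two marked points on parallel edges span a section with marked vertices. So do a center $e_i$ and a point on an edge parallel to $e_i$. This covers every pair that includes a vertex. By inspecting the other pairs, we see that (2.1) is equivalent to three rules.

1. If $\lambda_i\varepsilon_i-\lambda_j\varepsilon_j$ and $\lambda_j\varepsilon_j-\lambda_l\varepsilon_l$ are atoms, with $\lambda>0$ and distinct indices, then so is their sum. (The section is a hexagon.)
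2. If $e_i$ is marked, then changing the sign of the $i$th coordinate preserves the marked points on edges not parallel to $e_i$.
3. If $e_i$ and $e_j$ are marked, then so are $e_i\pm e_j$.

The matrices (e) and (f) obey these rules.

For the converse, suppose first that all edges with marked interior points are parallel to $e_1$. If neither $e_2$ nor $e_3$ is marked, we have a book. Otherwise rules 2 and 3 give (e).

Suppose next that two nonparallel edges have marked interior points. Let $R_{ij}$ be the finite set of $\rho>0$ for which $\rho\varepsilon_i-\varepsilon_j$ is an atom. Then $R_{ji}=R_{ij}^{-1}$, and rule 1 gives $R_{ij}R_{jl}\subseteq R_{il}$. Hence the nonempty sets are those on a triple of indices or on all four, and they are singletons $\{\lambda_i/\lambda_j\}$. The reflection belonging to the center $(\varepsilon_1+\varepsilon_2)/2$ interchanges $\varepsilon_1$ with $-\varepsilon_2$, and $\varepsilon_3$ with $-\varepsilon_4$. So this center can be marked only if $s=4$, $\lambda_1=\lambda_2$, and $\lambda_3=\lambda_4$. This is (f). □

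**Proposition 3.4.** *Every member of $\mathcal U$ admits a universal weight.*

*Proof.* (a) Unit weights give $P=\{\sum_{i<m}|x_i|\le1,\ |x_m|\le1\}$. A flat containing $e_m$ is a coordinate subspace, and its section has marked vertices. Any other flat contains at most one column $e_i+\alpha_ie_m$ for each $i$. Since $|\alpha_i|\le1$, its section is the convex hull of these columns and their negatives.

(b) For $\mathsf B_m$ take $w_i=\|a_i\|_1$, so that $P$ is the $\ell_1$-ball. A flat is defined by equations $\sum_{i\in J}\sigma_ix_i=0$, with signs $\sigma_i$ and disjoint sets $J$ [16]. Its vectors decompose without cancellation into multiples of $\sigma_ie_i-\sigma_je_j$, with $i,j$ in the same set, and of the $e_i$ with $i$ in no set. This proves (2.1). The matrix $\mathsf A_m$ is equivalent to the part of $\mathsf B_{m+1}$ in the flat $\sum x_i=0$.

(c) Unit weights give $P=[-1,1]^4$. Consider three independent sign vectors. Either two coordinates agree up to a fixed sign on all three, or the four coordinates exhibit all four sign patterns up to sign. Their span is accordingly $x_i=\pm x_j$ or $\sum\pm x_i=0$. A hyperplane spanned by $e_1$ and two sign vectors is of the first kind. These sections are cubes and octahedra whose vertices are sign vectors. Each two-dimensional flat cuts a parallelogram whose vertices are sign vectors.

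(d) Use the weights of $\mathsf B_3$. A proper flat other than a coordinate plane has the same columns as in $\mathsf B_3$, so it satisfies (2.1). The orthogonal projection onto a coordinate plane $F$ maps $V$ into $\operatorname{conv}(V\cap F)$.

Cases (e) and (f) are in Lemma 3.3.

(g) Use unit weights, and call the listed vectors $p_\alpha,q_\alpha,r_\alpha$. The forms $x_1,x_2,x_3$ and $x_3-x_1+ax_2$ are bounded by one on $V$. If $\alpha=\beta+\gamma$, then $p_\alpha$ is a positive combination of $q_\beta$ and $r_\gamma$. The segments $[r_\gamma,p_\alpha]$, $[p_\alpha,q_\beta]$, $[q_\beta,-r_\gamma]$ lie in the boundary of $P$, so the section is a hexagon with marked vertices. Every other two-dimensional flat is spanned by two columns with second coordinates $\pm1$. The four forms show that their sum and difference have norm two, so the section is the parallelogram that they generate. For $a=0$, the column $e_2$ has norm one and creates no new plane. □

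## 4. Structure analysis

From now on $w$ is universal. A linear form is *elementary* if its kernel is a flat of codimension one. An atom $v$ *follows* an atom $u$ if $f(u)f(v)\ge0$ for every elementary $f$. This is the inseparability relation of oriented matroid theory [1].

A *chain* at $u$ is an independent family of $r\ge2$ atoms $v_1,\dots,v_r$ that follow $u$ and sum to $u$. We write $v_J=\sum_{j\in J}v_j$. Elementary forms extend from flats and pull back from quotients. Hence following is preserved by both operations of Corollary 2.3(iii). In particular, factoring out all but at least two members of a chain leaves a chain.

**Lemma 4.1.** *Let $v_1,\dots,v_r$ be a chain at $u$, and let $p=\sum p_iv_i$ be an atom.*

(i) *If $p_ip_j>0$, then $p_i=p_j$. If $p$ follows $u$, then $p$ is a positive multiple of some $v_J$.*

(ii) *If $v_J$ is an atom and $2\le|J|<r$, then $(p_i)$ is supported on $J$ or constant on $J$.*

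*Proof.* Work in the span of the chain. An elementary form with opposite signs on two members must vanish at $u$. Apply this to the form with $f(v_i)=p_j$, $f(v_j)=-p_i$, and all other values zero. This gives the first claim. If $p$ follows $u$, the coordinate forms give $p_i\ge0$ for all $i$, which completes (i).

For (ii), suppose that $p_i\ne p_j$ with $i,j\in J$, and that $p_l\ne0$ with $l\notin J$. Set $f(v_i)=1$, $f(v_j)=-1$, $f(v_l)=(p_j-p_i)/p_l$, and let $f$ vanish on the other members. Its kernel is spanned by those members, $p$, and $v_J$. But $f(u)\ne0$, a contradiction. □

**Lemma 4.2.** *Let $A$ be irreducible with $m\ge3$. Suppose that its columns lie in $L\cup H$, where $L$ is a plane, $H$ is a hyperplane, and $L\cap H=\mathbb Rt$. If $L\setminus H$ contains at least two columns, then $A$ is equivalent to a book with spine $t$. In particular, no three columns form a circuit modulo $t$.*

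*Proof.* By irreducibility, $H$ is a flat. Call a flat $F$ a *complement* if $H=F\oplus\mathbb Rt$. Choose nonparallel atoms $p,p'\in L\setminus H$ with $p-p'\in\mathbb Rt$ and $\|p\|\ge\|p'\|$. For a complement $F$ and $b\in F$, Corollary 2.3(ii) applies to $F\oplus\mathbb Rp$ and gives

$$\|b\|+|\lambda|\,\|p\|=\|b+\lambda p\|\le\|b+\lambda(p-p')\|+|\lambda|\,\|p'\|.$$

Thus $\|b\|\le\|b+\mu t\|$ for all $\mu$. Consequently $P\cap F$ projects bijectively onto the image $\bar P$ of $P\cap H$ modulo $t$.

Let $Z$ be the set of images of the marked points in $H\setminus\mathbb Rt$. It lies in the boundary of $\bar P$ and contains the vertices of $\bar P$. Let $\kappa(z)+1$ be the number of marked preimages of $z\in Z$.

A vertex of $\bar P$ has a marked preimage in every complement. The same is true of a point $z$ with $\kappa(z)=0$. Indeed, if $v$ is its marked preimage, then Corollary 2.3(ii) for $L\oplus\mathbb Rv$ shows that $v$ is the only point of $P$ above $z$.

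Let $z$ be of either kind, and write $z=\sum\mu_iz_i$ with independent $z_i\in Z$ and all $\mu_i\ne0$. Any choice of marked preimages $v_i$ lies in a complement, so $\sum\mu_iv_i$ is marked. Finite nonempty sets of reals satisfy $|S+T|\ge|S|+|T|-1$. Hence

$$\kappa(z)\ge\sum\kappa(z_i).\tag{4.1}$$

Consider a block of $Z$, with opposite points identified. If $\kappa$ vanishes at one of its points, then by (4.1) it vanishes on the block. The marked preimages of the block then lie in a complement and form a direct summand of $A$, which is impossible. So $\kappa\ge1$ everywhere.

A block of rank at least two contains two nonparallel vertices $z,z'$ of $\bar P$, because the vertices span $H/\mathbb Rt$. A circuit through them gives $\kappa(z)>\kappa(z')>\kappa(z)$. Hence all blocks of $Z$ have rank one. □

**Lemma 4.3.** (i) *In a chain of length $r\ge4$, no $v_J$ with $2\le|J|<r$ is an atom.*

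(ii) *If the spans of two chains at $u$ meet only in $\mathbb Ru$, then both chains have length two.*

*Proof.* (i) Restrict to the span and factor out members until $r=m=4$ and $J$ is $\{1,2\}$ or $\{1,2,3\}$. The matrix has a spanning circuit, so it is irreducible. By Lemma 4.1(ii), the hypotheses of Lemma 4.2 hold with $t=v_J$. But $u,v_3,v_4$ in the first case, and $v_1,v_2,v_3$ in the second, form a circuit modulo $t$.

(ii) Suppose otherwise. In the same way we reduce to an irreducible matrix of rank four with the chains $\{v_1,v_2,v_3\}$ and $\{-d,d+u\}$. Let $G$ be the span of the first chain. An atom outside $G$ is a multiple of $d+\sum g_iv_i$. The form that vanishes on this atom and on two of the $v_i$ shows that $0\le g_i\le1$. By Lemma 4.1(i), applied modulo $d$ and modulo $d+u$, the nonzero $g_i$ are equal and the nonzero $1-g_i$ are equal. So $g$ is constant or belongs to $\{0,1\}^3$.

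If $g$ is always constant, then Lemma 4.2 applies with $H=G$ and $t=u$. This is impossible, since $v_1,v_2,v_3$ form a circuit modulo $u$.

If $g=(1,0,0)$ or $g=(0,1,1)$ occurs, then $v_2+v_3$ is an atom modulo $d+u$ or modulo $d$, respectively. Lemma 4.1(ii) gives

$$q_1=0\quad\text{or}\quad q_2=q_3\qquad\text{for every atom }\textstyle\sum q_iv_i\in G.\tag{4.2}$$

The same lemma shows that at most one $g\in\{0,1\}^3$ with sum one occurs, and at most one with sum two. After relabeling, two cases remain.

*Case 1: every $g$ has $g_2=g_3$.* Then Lemma 4.2 applies with $t=v_2+v_3$, $L=\operatorname{span}(v_2,v_3)$, and $H=\operatorname{span}(d,v_1,t)$. But $d,u,d+u$ form a circuit modulo $t$.

*Case 2: the nonconstant vectors $g$ are $(1,0,0)$ and $(1,1,0)$.* By (4.2) and its analog for $v_1+v_2$, the only columns in $G$ are $u,v_1,v_2,v_3$. Thus the flats spanned by $v_1,v_2,d+u$ and by $v_2,v_3,d$ contain no further columns. Corollary 2.3(ii) gives

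$$\|v_1\|+\|v_2\|+\|d+u\|=\|d+v_3\|\le\|d\|+\|v_3\|,$$

$$\|v_2\|+\|v_3\|+\|d\|=\|d+u-v_1\|\le\|d+u\|+\|v_1\|.$$

Adding these inequalities yields $\|v_2\|\le0$, a contradiction. □

In the rest of the proof of Theorem 3.2, $A$ is irreducible and $m\ge3$. For a vertex $u$ of $P$, let $N(u)$ consist of the next marked point on each edge leaving $u$. An *edge chain* is a chain at $u$ made of positive multiples of points of $N(u)$.

**Lemma 4.4.** *The points of $N(u)$ follow $u$, and the edge chains at $u$ span $\mathbb R^m$.*

*Proof.* If $f$ is elementary and $f(u)f(v)<0$ for some $v\in N(u)$, then Corollary 2.3(i) gives a marked point strictly between $u$ and $v$. This proves the first claim.

Since $0$ is interior to $P$, the points of $N(u)$ have a strictly positive dependence modulo $u$. Each of them therefore belongs to a circuit modulo $u$ with positive coefficients, say $\sum\lambda_iv_i=\mu u$. By irreducibility, some elementary form is nonzero at both $u$ and $v_1$. Applying it gives $\mu>0$. So the $v_i$ are independent, and after scaling they form an edge chain. □

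Let $r(u)$ be the greatest length of an edge chain at $u$.

**Lemma 4.5.** *If $r(u)=2$ for some vertex $u$, then $A$ is equivalent to (a), (b), or (d).*

*Proof.* Choose a basis $u,e_1,\dots,e_{m-1}$ such that each pair $(u\pm e_i)/2$ is an edge chain. Let $p=p_0u+\sum p_je_j$ be an atom with $p_i\ne0$ for some $i\ge1$. Every form with $f(u)=1$, $f(p)=0$, and $f(e_j)=\pm1$ for $j\ne i$ is elementary. It therefore has $|f(e_i)|\le1$, which gives

$$|p_0|+\sum_{j\ge1,\ j\ne i}|p_j|\le|p_i|.$$

So the columns are $u$, the vectors $e_i+\alpha u$ with $\alpha$ in sets $X_i$, and some of the vectors $e_i\pm e_j$. If there are none of the last kind, we have a book. Assume that there is one.

*The facets at $u$.* The elementary forms with $f(u)=1$ and all $f(e_j)=\pm1$ show that $N(u)$ consists only of multiples of the $u\pm e_i$. Modulo $u$, the facets of the tangent cone at $u$ become pointed cones that cover the space and are generated by vectors $\pm e_i$. They are therefore the orthants. Write $\|u\pm e_i\|=1+c_i\pm s_i$, where $c_i>0$. The facets at $\pm u$ give

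$$\|p\|\ge\Big|p_0+\sum s_ip_i\Big|+\sum c_i|p_i|\qquad(p\in\mathbb R^m),\tag{4.3}$$

with equality when $|p_0|$ is large enough.

If $e_i-\sigma e_j$ is an atom, where $\sigma=\pm1$, then its plane with $u$ contains no third column. Comparing Corollary 2.3(ii) with (4.3) as $p_0\to\pm\infty$ yields

$$s_i=\sigma s_j,\qquad\|e_i-\sigma e_j\|=c_i+c_j.\tag{4.4}$$

*The columns $e_i\pm e_j$.* Suppose that $e_i-\sigma e_j$ and $e_j-\sigma'e_l$ are atoms, with $i\ne l$. Together with $u$ they span a flat. It cuts the two-dimensional face at $u$ with directions $e_i$ and $-\sigma\sigma'e_l$ in a segment. The far end of this segment is marked, so $e_i-\sigma\sigma'e_l$ is an atom.

Moreover, if $i$ and $j$ are joined by such an atom, then every other index $l$ is joined to one of them. Otherwise Lemma 4.2 would fail in $\operatorname{span}(u,e_i,e_j,e_l)$ with $t=u$. After changing signs, we may thus assume that all $e_i-e_j$ are atoms. Then either none or all of the $e_i+e_j$ are atoms. By (4.4), the $s_i$ have a common value $s$, and $s=0$ in the latter case.

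*The sets $X_i$.* Put $g_i(\alpha)=\|e_i+\alpha u\|$. Let $\alpha\in X_i$ with $|\alpha|<1$, and let $j\ne i$. The plane spanned by $e_i+\alpha u$ and $e_j\pm u$ contains no third column, so

$$g_i(\alpha)+g_j(\pm1)=\|e_i-e_j+(\alpha\mp1)u\|\le c_i+c_j+1\mp\alpha.$$

Adding the two inequalities gives $g_i(\alpha)\le c_i$. By (4.3), $\alpha=-s$ and $g_i(-s)=c_i$.

Suppose that no $e_i+e_j$ is an atom. The plane of $e_i+u$ and $e_j-u$ then gives $\|e_i+e_j\|=c_i+c_j+2$. If an $\alpha$ as above existed, convexity of $g_j$ would give

$$\|e_i+e_j\|\le g_i(-s)+g_j(s)\le c_i+c_j+1+s^2<c_i+c_j+2.$$

So every $X_i=\{\pm1\}$. The columns are the differences of $u,-u,e_1,\dots,e_{m-1}$, and they form $\mathsf A_m$.

Suppose that all $e_i+e_j$ are atoms. Then $X_i\subseteq\{0,\pm1\}$, which for $m=3$ gives (d) or $\mathsf B_3$. For $m\ge4$ and distinct $i,j,l$, the flat $\operatorname{span}(u,e_l)\oplus\mathbb R(e_i-e_j)$ gives

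$$2g_l(0)+c_i+c_j=\|(e_l+e_i)+(e_l-e_j)\|\le2c_l+c_i+c_j.$$

Hence $g_l(0)\le c_l$. Any representation of $e_l$ by $u$ and $e_l\pm u$ costs at least $1+c_l$, so (2.1) forces $0\in X_l$. We obtain $\mathsf B_m$. □

**Lemma 4.6.** *If $3\le r(u)<m$ for some vertex $u$, then $A$ is equivalent to a book.*

*Proof.* Let $v_1,\dots,v_r$ be a longest edge chain, and let $G$ be its span. In any other edge chain, the members outside $G$ sum to zero modulo $G$. Each of them thus belongs to a circuit modulo $G$ with positive coefficients. Scale such a circuit $d_1,\dots,d_s$ so that its sum lies in $G$. This sum is nonzero, and $s\ge2$.

Restrict to $G+\operatorname{span}(d_1,\dots,d_s)$ and factor out $d_2,\dots,d_s$. The quotient is a copy of $G$ in which $\sum d_j$ is an atom following $u$. By Lemma 4.1(i), we may assume that $\sum d_j=v_J$. Replacing the members indexed by $J$ with the $d_j$ gives an edge chain, so $|J|\ge s$. Lemma 4.3(ii), applied modulo the members outside $J$, gives $|J|=s=2$. Lemma 4.3(i), applied in the copy of $G$, gives $r=3$.

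By Lemma 4.4, we can choose $m-3$ such pairs whose first members form a basis modulo $G$. Modulo these first members, all the corresponding $v_J$ are atoms. By Lemma 4.1(ii) the sets $J$ coincide, say $J=\{2,3\}$. Put $t=v_2+v_3$. Counting $(v_2,v_3)$, we have $m-2\ge2$ pairs with $d_i+d_i'=t$, and $v_1,t,d_1,\dots,d_{m-2}$ is a basis.

Let $p=\beta v_1+\gamma t+\sum p_id_i$ be an atom with some $p_i\ne0$. The elementary form that vanishes on $p$ and on all pairs except the $i$th can be scaled so that

$$f(u)=1,\qquad f(d_i')=-f(d_i)=\beta/p_i.$$

Both $d_i$ and $d_i'$ follow $u$, so $\beta=0$. Lemma 4.2 now applies with $L=\operatorname{span}(u,v_1)$ and $H=\{\beta=0\}$. □

We use the following coordinates in the remaining cases. Suppose that $u$ has exactly $m$ edges and that they carry an edge chain $v_1,\dots,v_m$. Let $x_k$ be the linear form equal to one on the facet at $u$ that omits the $k$th edge. In these coordinates $P\subseteq[-1,1]^m$ and $u=(1,\dots,1)$. Put $\lambda_i=\|v_i\|$ and $\mu=\sum\lambda_i-1$. For $p=\sum p_iv_i$ we have

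$$x_k(p)=\sum_i\lambda_ip_i-\mu p_k.\tag{4.5}$$

The points of $N(u)$ are $n_k=u-(\mu/\lambda_k)e_k$, so $0<\mu\le2\lambda_k$. By Lemma 4.1(i),

$$\text{if $p$ is an atom and }x_i(p)<x_k(p)<x_j(p),\text{ then }p_k=0.\tag{4.6}$$

**Lemma 4.7.** *If $m\ge4$ and $r(u)=m$ for every vertex $u$, then $A$ is equivalent to (c).*

*Proof.* Fix $u$ and an edge chain of length $m$. By Lemmas 4.1(i) and 4.3(i), $u$ has no other edges. So edges $i$ and $j$ span a two-dimensional face. The flat spanned by $u$ and the other members of the chain cuts this face in a segment. Its far end is a marked point $z_{ij}$, a positive multiple of $v_i+v_j-h_{ij}u$ for some $h_{ij}$.

*The rank.* Put $h=h_{12}$ and $h'=h_{13}$. Consider the forms whose values on the chain are

$$(s,\ h-s,\ h'-s,\ 1-h-h'+s,\ 0,\dots,0).$$

They vanish on $z_{12}$ and $z_{13}$ and equal one at $u$. When one of the first four values is zero, the form is elementary, so all its values are nonnegative. The four resulting choices of $s$ give $h=h'$ and $h+h'=1$. Thus every $h_{ij}=1/2$.

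If $m\ge5$, the form with values $(0,1,1,1,-1,0,\dots,0)$ vanishes on $v_1,z_{12},z_{13},z_{14},v_6,\dots,v_m$. It is elementary and has opposite signs at $u$ and $v_5$. Hence $m=4$.

*The polytope.* Now $z_{34}=-z_{12}$, so $z_{12}=(-1,-1,1,1)$ in the coordinates above. The same holds for the other pairs. Thus $P$ contains every sign vector with an even number of minus signs, and (4.5) shows that the $\lambda_i$ have a common value $\lambda$.

Averaging four of these sign vectors shows that $e_1$ is in the relative interior of the facet $x_1=1$. In other words, the line through $0$ parallel to an edge at $u$ meets the relative interior of the facet at $u$ that omits the edge. This also holds at the other end of the edge, so the facet there is $x_1=-1$. Hence $(-1,1,1,1)$ and its permutations lie in $P$, and $P=[-1,1]^4$.

*The edges.* Let $Y_i$ be the set of $\theta\in(-1,1)$ for which $(\theta,\varepsilon_i)$ is marked. For distinct $i,j,k,l$ and $\theta\in Y_i$, the flat spanned by $(\theta,\varepsilon_i)$, $(1,\varepsilon_k)$, $(-1,\varepsilon_l)$ cuts an edge at $(-\theta,\varepsilon_j)$. So $Y_j=-Y_i$ for all $i\ne j$, and the $Y_i$ equal one symmetric set $Y$.

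For $\theta\in Y$, the point $p=(\theta,-1,1,1)$ is marked, and $p_1=0$ by (4.6). Then (4.5) gives $\lambda\sum p_i=\theta$. Summing (4.5) over $k$ gives $(3-\mu/\lambda)\theta=1$, so $\theta>0$. Since $Y$ is symmetric, it is empty. The other three directions are the same, so no edge has a marked interior point.

*The other marked points.* Suppose that three coordinates of a marked point $p$ become distinct after some sign changes. By symmetry, assume that its last three coordinates are distinct. The flat spanned by $p$ and $(\pm1,1,1,1)$ then cuts an edge in a single interior point, which is impossible. It follows that $p$ is a vertex or has only one nonzero coordinate. Finally, two centers $e_i$ and $e_j$ cannot both be marked, because (2.1) would make $e_i+e_j$ marked. □

Lemmas 4.5–4.7 prove Theorem 3.2 for blocks of rank at least four.

## 5. Rank three and consequences

**Lemma 5.1.** *An irreducible matrix of rank three with a universal weight is equivalent to a member of $\mathcal U$.*

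*Proof.* By Lemma 4.5, we may assume that $r(u)=3$ at every vertex. If some $v_i+v_j$ from an edge chain of length three is an atom, then Lemma 4.1(ii) gives a book. Assume that this never happens. By Lemma 4.1(i), every vertex then has exactly three edges, and the coordinates (4.5) are available at each vertex.

Let $p$ be a marked point with $x_i(p)<x_k(p)<x_j(p)$. By (4.6), $p\in\operatorname{span}(n_i,n_j)$. The same applies to every atom of $\operatorname{span}(u,p)$ not parallel to $u$, so this plane contains only two columns. Hence $\|u\pm\eta p\|=1+\eta$ for $\eta>0$. Taking $\eta$ small gives $x_i(p)=-1$ and $x_j(p)=1$. We record two facts.

(F1) *A marked point with distinct coordinates lies inside a cube edge $\{x_i=-1,\ x_j=1\}$ and in $\operatorname{span}(n_i,n_j)$.*

(F2) *Such a cube edge has at most one marked interior point, unless it lies entirely in $P$.*

For (F2), two such points would make $\operatorname{span}(n_i,n_j)$ the plane $x_i=-x_j$, and the edge would be $[n_i,-n_j]$.

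If $P$ is the cube, then (F1), applied at two adjacent vertices of a facet, shows that only its center can be a marked interior point. Lemma 3.3 settles this case.

*Two vertices with the same cube.* Otherwise $P$ has at least eight facets. By Euler's formula, one of them has at least five vertices. Choose $u$ on this facet. At most four of its vertices have two equal coordinates, so we may assume that $(1,-1,c)$ is a vertex of $P$, with $|c|<1$.

The facets $x_1=1$ and $x_2=-1$ share an edge at this vertex. By (F2), its other end is a vertex of the cube. After interchanging $x_1$ with $x_2$ and negating the edge if necessary, that end is $u'=(1,-1,1)$, and $(1,-1,-1)\notin P$. Facts (F1) and (F2) also hold at $u'$, with the coordinates $(x_1,-x_2,x_3)$. Hence a marked point off the edges of the cube

$$\text{has }x_1=x_3,\text{ or is a multiple of }e_1,\ e_3,\text{ or }(1,\pm1,-1).\tag{5.1}$$

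*The facets $x_1=1$ and $x_3=1$.* The flat $x_2=x_3$ cuts the facet $x_1=1$ in a segment starting at $u$. By (5.1), it ends at $e_1$. The polytope agrees with the cube near $u$ and $u'$, so a supporting line at $e_1$ confines this facet to $x_3\ge\tau x_2$ for some $|\tau|<1$. Thus the edges leaving $u$ and $u'$ in direction $-e_3$ end at $(1,1,c')$ and $(1,-1,c)$, with $c+c'\ge0$.

Likewise, the flat $x_1=-x_2$ shows that $e_3$ is a marked boundary point of the facet $x_3=1$. The edges leaving $u$ and $u'$ in direction $-e_1$ end at $(a,1,1)$ and $(a',-1,1)$, with $a+a'\ge0$. All four parameters lie in $(-1,1)$. By (F2), $n_1=(a,1,1)$ and $n_3=(1,1,c')$.

The cube edge $\{x_1=1,\ x_3=-1\}$ misses $P$, and $v_1+v_3$ is not an atom. By (F1), the plane of $n_1$ and $n_3$ therefore contains no third column. Hence

$$2=\|n_1-n_3\|=\|(a-1)e_1+(1-c')e_3\|\le2-a-c'.$$

The same argument at $u'$ gives $a'+c\le0$. The four inequalities force $c=a$ and $a'=c'=-a$.

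By (F1), $n_2$ lies in the plane of $(a,1,1)$ and $(1,-1,a)$, so $n_2=(1,0,1)$. The same argument at $u'$ shows that this is the only marked point inside $[u,u']$. The marked points on the two facets are therefore exactly the nine vectors in (g).

*Further marked points.* Every cube edge lies in $|x_1|=1$ or $|x_3|=1$, so only the points in (5.1) remain. If $(1,\pm1,-1)$ were an atom, its plane with $(1,0,1)$ would cut the facet $x_1=1$ in a segment with an unmarked end. If $(s,1,s)$ is marked and $|s|<1$, then its plane with $e_1$ forces $s=-a$ in the same way, and its plane with $e_3$ forces $s=a$. So the only possible addition is $e_2$, with $a=0$. □

This completes the proof of Theorem 3.2. The theorem also restricts the matrices for which a weight is only required to handle sparse right-hand sides.

**Corollary 5.2.** *Suppose that $w>0$ and that (1.2) has a sparsest solution among its minimizers whenever $Ax=b$ has a $k$-sparse solution. Then the columns in any flat of dimension at most $k+1$ form, up to equivalence, a direct sum of members of $\mathcal U$.*

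*Proof.* By Lemma 2.2, every proper flat of this submatrix satisfies (2.1) with respect to $P$. It then does so with respect to the smaller polytope of the submatrix. □

**Corollary 5.3.** *For a rational matrix, one can decide in polynomial time whether a universal weight exists, and compute one if it does.*

*Proof.* The blocks are found by Gaussian elimination, and those of rank at most two are books. For a block of higher rank there are polynomially many candidates to test.

- The spine of a book is the intersection of two planes spanned by columns.
- In $\mathsf B_m$, the $e_i$ are the columns that lie in more than one plane with four columns.
- In $\mathsf A_m$, a choice of $e_1,e_2$ determines the other $e_i$. They are the columns outside $\operatorname{span}(e_1,e_2)$ that share a plane of three columns with each of $e_1$ and $e_2$.
- Each of the families (c)–(g) contains a fixed circuit of size $m+1\le5$, whose image determines the equivalence.

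For the root systems, the scaling is fixed by requiring the vectors $e_1-e_j$ to be atoms. Proposition 3.4 then supplies the weight. □

**Remark 5.1.** A universal weight places a sparsest solution in the optimal face of (1.2), but it need not identify that solution. Write $\mathsf A_m$ as the differences of the unit vectors in $\mathbb R^{m+1}$. Let $b=(\beta_1,\dots,\beta_{m-1},-\beta,-\beta)$, where the $\beta_i$ are positive integers with sum $2\beta$. A solution with fewer than $m$ nonzero entries exists exactly when some of the $\beta_i$ sum to $\beta$. So (1.1) is NP-hard for these matrices, as is known from the problem of settling debts with few transfers [14].

## 6. Conclusions

We have determined the real matrices for which the closed cones of optimal weights share a positive vector over all right-hand sides. Allowing multiple sparsest solutions and multiple minimizers produces irreducible examples of every rank. From rank five on, these are exactly the books and the root systems $\mathsf A_m$ and $\mathsf B_m$. For a matrix with any block outside the list, every positive weight misses all sparsest solutions for some $b$. The complex case, and a full description of the matrices in Corollary 5.2 for a fixed $k$, are not settled here.

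## References

[1] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd ed., Cambridge University Press, 1999.

[2] E. J. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inform. Theory, 51 (2005).

[3] E. J. Candès, M. B. Wakin, and S. P. Boyd, *Enhancing sparsity by reweighted ℓ1 minimization*, J. Fourier Anal. Appl., 14 (2008).

[4] S. S. Chen, D. L. Donoho, and M. A. Saunders, *Atomic decomposition by basis pursuit*, SIAM J. Sci. Comput., 20 (1998).

[5] A. Cohen, W. Dahmen, and R. DeVore, *Compressed sensing and best k-term approximation*, J. Amer. Math. Soc., 22 (2009).

[6] D. L. Donoho, *Neighborly polytopes and sparse solutions of underdetermined linear equations*, Technical report, Stanford University, 2005.

[7] O. L. Elvetun and B. F. Nielsen, *Weighted sparsity regularization for source identification for elliptic PDEs*, arXiv:2012.11280.

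[8] S. Herrmann and M. Joswig, *Totally splittable polytopes*, arXiv:0901.0231.

[9] A. J. Hoffman and J. B. Kruskal, *Integral boundary points of convex polyhedra*, in Linear Inequalities and Related Systems, Princeton University Press, 1956.

[10] B. K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput., 24 (1995).

[11] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.

[12] K. C. Sou, H. Sandberg, and K. H. Johansson, *On the exact solution to a smart grid cyber-security analysis problem*, arXiv:1201.5019.

[13] A. M. Tillmann and M. E. Pfetsch, *The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing*, IEEE Trans. Inform. Theory, 60 (2014).

[14] T. Verhoeff, *Settling multiple debts efficiently: An invitation to computing science*, Informatics in Education, 3 (2004).

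[15] J. Xu and Y.-B. Zhao, *Dual-density-based reweighted ℓ1-algorithms for a class of ℓ0-minimization problems*, arXiv:2003.13047.

[16] T. Zaslavsky, *Signed graphs*, Discrete Appl. Math., 4 (1982).

[17] Y.-B. Zhao, *RSP-based analysis for sparsest and least ℓ1-norm solutions to underdetermined linear systems*, arXiv:1307.4579.

[18] Y.-B. Zhao and M. Kočvara, *A new computational method for the sparsest solutions to systems of linear equations*, SIAM J. Optim., 25 (2015).
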